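# On the Size of Fuzzy Rule Bases Representing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser (2006) proved that every kernel with values in $[0,1]$ and unit diagonal is an infimum of fuzzy biimplications, using one membership function per point. We determine how far this rule base can be compressed on $n$ points if the angles $\arccos k(x,y)$ may shrink by a factor $D$. Linearly many membership functions are necessary for $D<3/2$, while a power of $n$ below one suffices for every $D>3/2$. As $D$ grows, the optimal number is $n^{(1+o(1))\pi^2/(16D^2\ln D)}$, up to a fixed power of $\ln n$, and no other left-continuous triangular norm does better. The same proof shows that the optimal dimension for embedding $n$-point Euclidean sets into $\ell_\infty$ with distortion $D$ is $n^{(1+o(1))/(2D^2\ln D)}$, again up to a power of $\ln n$. Linear maps cannot attain this exponent.

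**Keywords:** kernel, triangular norm, fuzzy rule base, metric embedding, Gaussian smoothing

## 1. Motivation

A kernel measures similarity by inner products, whereas a fuzzy rule base compares objects feature by feature. Theorem 9 of Moser (2006) connects the two. It states that every kernel $k:\mathcal X\times\mathcal X\to[0,1]$ with unit diagonal equals a relation

$$E(x,y)=\inf_{i\in I}\overleftrightarrow T(\mu_i(x),\mu_i(y))\tag{1}$$

for a suitable t-norm $T$ and membership functions $\mu_i$. The proof takes $T=T_{\cos}$ and, as in Valverde (1985), uses the columns of $k$ as membership functions. It therefore needs $n$ rules on $n$ points, and it uses positive-semidefiniteness only through $T_{\cos}$-transitivity. We ask how many rules are needed when positive-semidefiniteness is fully exploited.

This is a question about embeddings into $\ell_\infty^m$. For general $n$-point metrics, exact embeddings can require $m=n-o(n)$ (Ball, 1990), although the saving $n-m$ tends to infinity (Petrov et al., 2009). With large constant distortion $D$, the optimal dimension is $n^{\Theta(1/D)}$ (Matoušek, 1996).

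For Euclidean sets, distortion below $\sqrt2$ still requires linear dimension (Filtser et al., 2020). For large $D$, the best earlier upper bound known to us is $n^{O(1/D^2)}$, up to logarithmic factors. It is a standard consequence of random projection (Johnson and Lindenstrauss, 1984). Concentration on the sphere, as used by Lee et al. (2005) and Naor and Ren (2026), gives a lower bound $n^{\Omega(1/(D^2\ln D))}$. We close this gap, including the leading constant in the exponent, and show that $\sqrt2$ is the exact threshold for sublinear dimension.

The upper bounds are the main contribution. They rest on random separating sets, in the tradition of Arora et al. (2009) and Chang et al. (2024). Separating antipodal pairs on a sphere is also the core of rounding vector colorings, see Karger et al. (1998), Feige et al. (2004) and Deguchi et al. (2026). Here we must separate arbitrary pairs at all scales.

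Section 2 fixes notation. Section 3 states the main theorem and proves its lower bounds. Section 4 constructs the membership functions and derives two corollaries. The appendix contains two auxiliary proofs and an example showing that linear maps do not suffice.

## 2. Prerequisites

Throughout, $n\ge3$ and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes positive absolute constants that may change between occurrences. We write $\lambda(u)=\ln\ln u/\ln u$.

### 2.1 Kernels and Angles

**Definition 1** *A* normalized kernel *is a symmetric positive-semidefinite function $k:\mathcal X\times\mathcal X\to[0,1]$ with $k(x,x)=1$ for all $x$.*

For finite $\mathcal X$ there are unit vectors $v_x\in\mathbb R^d$ with $k(x,y)=\langle v_x,v_y\rangle$. We identify points having the same vector. The angle $\rho=\arccos k$ is then a metric of diameter at most $\pi/2$, and

$$|v_x-v_y|=c(\rho(x,y)),\qquad c(r)=2\sin(r/2).$$

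### 2.2 Triangular Norms and Biimplications

A t-norm is a commutative, associative and monotone operation on $[0,1]$ with neutral element $1$, see Klement et al. (2000). For a left-continuous t-norm $T$, put

$$\overrightarrow T(a,b)=\sup\{u\in[0,1]:T(a,u)\le b\},\qquad \overleftrightarrow T(a,b)=\min\{\overrightarrow T(a,b),\overrightarrow T(b,a)\}.$$

For $a\le b$ we have $\overleftrightarrow T(a,b)=\overrightarrow T(b,a)$. Hence enlarging the interval $[a,b]$ cannot increase $\overleftrightarrow T(a,b)$.

A decreasing bijection $\varphi:[0,\pi/2]\to[0,1]$ defines a continuous t-norm by $T(\varphi(u),\varphi(v))=\varphi(\min\{u+v,\pi/2\})$. Its biimplication satisfies

$$\overleftrightarrow T(\varphi(u),\varphi(v))=\varphi(|u-v|).\tag{2}$$

The choice $\varphi=\cos$ gives $T_{\cos}$.

### 2.3 Gaussian Vectors

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, let $e$ be a unit vector, and let $a,t\ge0$. We use four facts. The first three are standard (Boucheron et al., 2013), and the last follows by comparing densities.

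- (G1) $\mathbb P(|\langle G,e\rangle|>a)\le2\exp(-a^2/2)$.
- (G2) If $\phi$ is $L$-Lipschitz, then $\mathbb P(\phi(G)<\mathbb E\phi(G)-a)\le\exp(-a^2/(2L^2))$.
- (G3) If a smooth vector field $b$ and its first derivatives are bounded, then $\mathbb E\langle G,b(G)\rangle=\mathbb E\operatorname{div}b(G)$.
- (G4) If $|\langle g,e\rangle|\le a$ on a Borel set $A$, then $\mathbb P(G\in A+te)\ge\exp(-(t+a)^2/2)\,\mathbb P(G\in A)$.

## 3. Representing Kernels by Small Rule Bases

**Definition 2** *Let $D\ge1$. Functions $\mu_1,\dots,\mu_m:\mathcal X\to[0,1]$ form a* $D$-representation *of $k$ if the relation (1), with $T=T_{\cos}$, satisfies*

$$k\le E\le\cos\Big(\frac{\arccos k}{D}\Big).\tag{3}$$

*Let $N(n,D)$ be the least $m$ such that every normalized kernel on at most $n$ points has a $D$-representation of size $m$.*

For integer $D$, condition (3) says that $k$ lies between $E$ and the $D$-fold conjunction of $E$ with itself. For example, $D=2$ means $T_{\cos}(E,E)\le k\le E$. For $D=1$ it means $E=k$, so Moser's theorem gives $N(n,D)\le n$ for all $D$.

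By (2), the substitution $f_i=\arccos\mu_i$ turns (3) into

$$\rho(x,y)/D\le\max_i|f_i(x)-f_i(y)|\le\rho(x,y).\tag{4}$$

Conversely, real functions satisfying (4) can be translated to take values in $[0,\pi/2]$, and then yield a $D$-representation.

**Theorem 3** *There are absolute constants $C$ and $D_0$ such that the following hold for all $n\ge3$.*

*(i) If $D<3/2$, then $N(n,D)\ge\lfloor n/2\rfloor$. If $D>3/2$, then*

$$N(n,D)\le(\ln n)^C\,n^{\beta(D)},\qquad \beta(D)=\frac1{\cos(\pi/(2D))}-1<1.$$

*(ii) If $D\ge D_0$, then*

$$\tfrac14\,n^{(1-C\lambda(D))\gamma(D)}\le N(n,D)\le(\ln n)^C\,n^{(1+C\lambda(D))\gamma(D)},\qquad\gamma(D)=\frac{\pi^2}{16D^2\ln D}.$$

*The lower bounds remain valid if $T_{\cos}$ in Definition 2 is replaced by any left-continuous t-norm, even one depending on $k$.*

The estimates are uniform, so $D$ may depend on $n$. For instance, for every fixed $A\ge C+1$, the least $D$ attainable with $(\ln n)^A$ rules has order $\sqrt{\ln n}/\ln\ln n$.

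We prove the lower bounds under a requirement much weaker than (3), namely

$$E(x,y)<E(x',y')\quad\text{whenever }k(x,y)=0\text{ and }k(x',y')>1-s^2.\tag{5}$$

Condition (3) implies (5) for

$$s=s(D):=\sqrt{1-\cos\frac{\pi}{2D}}=\frac{\pi}{\sqrt8\,D}\big(1+O(D^{-2})\big).\tag{6}$$

The two configurations below are familiar. For the first, compare Bilu and Linial (2005) and Filtser et al. (2020). For the second, compare Feige et al. (2004).

**Theorem 4** *For $0<s\le1$ there is a normalized kernel on at most $n$ points with the following property. Suppose a relation (1), formed with any left-continuous t-norm and $m\ge1$ membership functions, satisfies (5).*

*(i) If $s^2>1/2$, then $m\ge\lfloor n/2\rfloor$.*

*(ii) If $s<1/3$ and $\delta=s/\ln(1/s)$, then $m\ge\frac14n^{(s-\delta)^2/(2\ln(3/\delta))}$.*

**Proof.** Let $W=-W$ be a finite set of unit vectors, and consider the normalized kernel

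$$k(u,v)=\tfrac12(1+\langle u,v\rangle)=1-\tfrac14|u-v|^2.$$

Put $\theta=\max_{u\in W}E(u,-u)$ and

$$A_i=\{u\in W:\ \mu_i(u)\ge\mu_i(-u),\ \overleftrightarrow T(\mu_i(u),\mu_i(-u))\le\theta\}.$$

The $2m$ sets $\pm A_i$ cover $W$. Let $u,v\in A_i$, named so that $\mu_i(u)\ge\mu_i(v)$. The interval $[\mu_i(-v),\mu_i(u)]$ contains $[\mu_i(-v),\mu_i(v)]$, so $E(u,-v)\le\theta$. Now (5) gives $k(u,-v)\le1-s^2$, that is,

$$|u+v|\ge2s\qquad(u,v\in A_i).\tag{7}$$

*Case (i).* Let $W$ consist of $\lfloor n/2\rfloor$ orthonormal vectors and their negatives. By (7), each $A_i$ has at most one element. Hence $m\ge\lfloor n/2\rfloor$.

*Case (ii).* Put $d=\lfloor\ln(n/2)/\ln(3/\delta)\rfloor$ and $\tau=s-\delta$. We show that $2m\ge\exp(d\tau^2/2)$, which is trivial if $d=0$. For $d\ge1$, take a $\delta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\delta)^d$ points. Let $W$ be its union with its negative, so that $|W|\le n$.

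Let $A_i'$ consist of the unit vectors within distance $\delta$ of $A_i$. By (7), any $u,v\in A_i'$ satisfy $|u+v|\ge2\tau$, and hence $|u-v|\le2\sqrt{1-\tau^2}$. This bound exceeds $1$, so it also bounds the diameter of

$$S_i=\{ru:0\le r\le1,\ u\in A_i'\}.$$

Among sets of a given diameter, a ball has the largest volume. Thus $S_i$ occupies at most a fraction $(1-\tau^2)^{d/2}$ of the unit ball. The sets $\pm S_i$ cover that ball, so $2m\ge\exp(d\tau^2/2)$. The assertion follows from $d\ge\ln n/\ln(3/\delta)-2$ and $\exp(-\tau^2)\ge1/2$. ■

Since $s(D)^2>1/2$ exactly when $D<3/2$, Theorem 4 and (6) give both lower bounds of Theorem 3.

## 4. Constructing Membership Functions

We first work at a single scale. Let $V\subset\mathbb R^d$ have at most $n$ points. Call a pair $x,y\in V$ *admissible* if $1\le|x-y|\le2$.

**Definition 5** *A random set $B\subseteq V$ is* $(s,p)$-separating *if, for each admissible pair, with probability at least $p$ one of the two points lies in $B$ and the other has distance greater than $s$ from $B$.*

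**Lemma 6** *Let $h:V\to\mathbb R$ be a random function and let $0<\delta\le R$. Suppose that each admissible pair can be ordered as $(x,y)$ so that, with probability at least $q$,*

$$\delta\le h(z)-h(y)\le R\quad\text{for all }z\in V\text{ with }|z-x|\le s.\tag{8}$$

*Then $V$ has an $(s,q\delta/(4R))$-separating set.*

**Proof.** Put $P=\lceil R/\delta\rceil+2\le4R/\delta$. Choose a residue $J$ modulo $P$ uniformly and independently of $h$, and let

$$B=\{z\in V:\lfloor h(z)/\delta\rfloor\equiv J\pmod P\}.$$

Given $h$, the event $y\in B$ has probability $1/P$. Under (8), the integer $\lfloor h(z)/\delta\rfloor-\lfloor h(y)/\delta\rfloor$ lies between $1$ and $P-1$ whenever $|z-x|\le s$. So if $y\in B$, no such $z$ lies in $B$. ■

A linear function $h$ suffices for the threshold. The proof, given in Appendix A.1, adapts the Gaussian calculation of Karger et al. (1998).

**Proposition 7** *For $0<s\le3/4$, the set $V$ has an $(s,p)$-separating set with $p\ge(\ln n)^{-C}n^{-s^2/(1-s^2)}$.*

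A Gaussian linear function can drop by about $s\sqrt{\ln n}$ between a point and its neighbors within distance $s$. We will add a nonlinear correction that reduces this drop to about $s\sqrt{\ln n/\ln(1/s)}$.

For $x\in V$, $\sigma\ge0$ and $g\in\mathbb R^d$, define

$$\Psi_x(\sigma,g)=\ln\sum_{v\in V}\exp\Big(\sigma\langle g,v-x\rangle-\frac{\sigma^2}2|v-x|^2\Big).$$

Let $w_v$ be the summand for $v$ divided by the whole sum, and put

$$b_x(\sigma,g)=\sum_vw_v(v-x).$$

Thus $\nabla_g\Psi_x=\sigma b_x$. We also need the convex sets

$$K_M=\{g:\ |\langle g,u-v\rangle|\le M|u-v|\text{ for all }u,v\in V\}.$$

Part (i) of the next lemma is a form of the relation between information and mean square error due to Guo et al. (2005) and Verdú (2010). We include a direct proof.

**Lemma 8** *For all $x,z\in V$ and $\sigma>0$ the following hold.*

*(i)* $\displaystyle\int_0^\infty u\,\mathbb E|b_x(u,G)|^2\,du\le\ln n$.

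*(ii)* $\displaystyle\langle g,z\rangle+\frac{\Psi_z}{\sigma}\ge\langle g,x\rangle+\frac{\Psi_x}{\sigma}+\sigma\langle b_x,z-x\rangle-\frac\sigma2|z-x|^2$.

*(iii) If $g\in K_M$ and $M\ge\sqrt{\ln n}$, then $0\le\Psi_x\le\ln n+M^2/2$ and $\sigma|b_x|\le3M$.*

**Proof.** The summand $v=x$ equals one, so $\Psi_x\ge0$ everywhere.

(i) Differentiation gives

$$\partial_\sigma\Psi_x=\langle g,b_x\rangle-\sigma\sum_vw_v|v-x|^2,\qquad \operatorname{div}_gb_x=\sigma\Big(\sum_vw_v|v-x|^2-|b_x|^2\Big).$$

Since $V$ is finite, we may differentiate under the expectation and apply (G3). This yields

$$\frac d{d\sigma}\mathbb E\Psi_x(\sigma,G)=-\sigma\,\mathbb E|b_x(\sigma,G)|^2.$$

Integrate, using $\Psi_x(0,g)\le\ln n$ and $\Psi_x\ge0$.

(ii) Expanding $|v-z|^2$ around $x$ shows that

$$\Psi_z+\sigma\langle g,z\rangle-\Psi_x-\sigma\langle g,x\rangle=\ln\sum_vw_v\exp\big(\sigma^2\langle v-x,z-x\rangle\big)-\frac{\sigma^2}2|z-x|^2.$$

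Apply Jensen's inequality and divide by $\sigma$.

(iii) Put $r_v=\sigma|v-x|$. The exponent belonging to $v$ is at most $Mr_v-r_v^2/2\le M^2/2$, which gives the bound on $\Psi_x$. Moreover, $\Psi_x$ equals the $w$-average of the exponents plus the entropy of $w$. With $\bar r=\sum_vw_vr_v$, we obtain

$$0\le\Psi_x\le M\bar r-\bar r^2/2+\ln n.$$

Hence $\sigma|b_x|\le\bar r\le M+\sqrt{M^2+2\ln n}\le3M$. ■

By (ii), the quantity $\sigma|b_x|$ acts as a local slope. By (i), the squared slopes at all resolutions $\sigma$ share a single budget of $\ln n$. Averaging over resolutions therefore lowers the mean square slope at every point.

**Proposition 9** *There is an absolute constant $s_0>0$ such that, for $1/\ln n\le s\le s_0$, the set $V$ has an $(s,p)$-separating set with*

$$p\ge(\ln n)^{-C}\,n^{-(1+C\lambda(1/s))\,s^2/(2\ln(1/s))}.$$

**Proof.** Write $H=\ln n$ and define $\Lambda$ by $\sqrt\Lambda\exp(\Lambda)=1/s$. By the choice of $s_0$, we may assume that $\Lambda$ exceeds any required absolute constant. Then

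$$\Lambda\le\exp(\Lambda)\le1/s\le H\le n.\tag{9}$$

Put

$$\sigma_0=\sqrt H,\qquad\sigma_1=\exp(\Lambda)\sigma_0,\qquad t_0=s\sqrt{H/\Lambda}.$$

Let $\omega$ be the probability measure $d\sigma/(\Lambda\sigma)$ on $[\sigma_0,\sigma_1]$. It satisfies

$$\int\sigma^{-1}\,d\omega\le\frac1{\Lambda\sqrt H},\qquad s^2\int\sigma\,d\omega\le\frac{s^2\sigma_1}\Lambda=\frac{t_0}\Lambda.\tag{10}$$

Define

$$\psi_x(g)=\int\frac{\Psi_x(\sigma,g)}\sigma\,d\omega(\sigma),\qquad h_g(x)=\langle g,x\rangle+\psi_x(g).$$

We apply Lemma 6 to $h_G$.

*Step 1: the local drop.* Let $F_x(g)=\int\sigma|b_x(\sigma,g)|\,d\omega(\sigma)$. Jensen's inequality and Lemma 8(i) give

$$\mathbb EF_x(G)^2\le\frac1\Lambda\int_{\sigma_0}^{\sigma_1}\sigma\,\mathbb E|b_x(\sigma,G)|^2\,d\sigma\le\frac H\Lambda.\tag{11}$$

Integrating Lemma 8(ii) and using (10), we get

$$h_g(z)\ge h_g(x)-sF_x(g)-\frac{t_0}{2\Lambda}\qquad(|z-x|\le s).\tag{12}$$

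*Step 2: stability of the correction.* Put $K=K_{4\sqrt H}$. For $g\in K$ and $z\in V$, Lemma 8(iii) gives $\Psi_z\le9H$ and $|b_z|\le12\sqrt H/\sigma$. Since $\nabla\psi_z=\int b_z\,d\omega$, (10) yields

$$0\le\psi_z\le\frac{9\sqrt H}\Lambda,\qquad|\nabla\psi_z|\le\frac{12}\Lambda\qquad\text{on }K.\tag{13}$$

As $K$ is convex, each $\psi_z$ is $12/\Lambda$-Lipschitz on $K$.

*Step 3: a favorable event.* Fix an admissible pair $x,y$. By McShane's extension theorem, the restriction of $\psi_x-\psi_y$ to $K$ extends to a $24/\Lambda$-Lipschitz function $\phi$ on $\mathbb R^d$. Exchanging $x$ and $y$ and negating $\phi$ if necessary, assume $\mathbb E\phi(G)\ge0$.

Put $e=(x-y)/|x-y|$ and $a=2\sqrt{\ln\Lambda}$. Let $A$ be the set of all $g$ satisfying

$$F_x(g)\le\Big(1+\frac1\Lambda\Big)\sqrt{\frac H\Lambda},\qquad g\in K_{3\sqrt H},\qquad|\langle g,e\rangle|\le a,\qquad\phi(g)\ge-1.$$

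By (11) and Markov's inequality, the first condition holds with probability at least $1-(1+1/\Lambda)^{-2}\ge1/\Lambda$. By (G1), (G2) and (9), the other three fail with total probability at most

$$n^{-5/2}+2\Lambda^{-2}+\exp(-\Lambda^2/1152)\le\frac1{2\Lambda}.$$

Hence $\mathbb P(G\in A)\ge1/(2\Lambda)$.

For $g\in A$ we have $h_g(x)-h_g(y)\ge-2a-1$. Together with (12), this gives

$$h_g(z)-h_g(y)\ge-(1+2/\Lambda)t_0-2a-1\qquad(|z-x|\le s).\tag{14}$$

*Step 4: shifting the event.* Set

$$t=\frac{(1+2/\Lambda)t_0+2a+2}{1-25/\Lambda}.$$

Since $t_0\le s\sqrt H$ and $\sqrt H\ge\exp(\Lambda/2)$, we have $t\le\sqrt H$. For $g\in A$, both $g$ and $g'=g+te$ therefore lie in $K$.

Let $|z-x|\le s$. Then $\langle e,z-y\rangle\ge1-s\ge1-1/\Lambda$, and (13) and (14) imply

$$h_{g'}(z)-h_{g'}(y)\ge h_g(z)-h_g(y)+t\Big(1-\frac1\Lambda\Big)-\frac{24t}\Lambda\ge1.$$

On the other hand, $|z-y|\le3$ and (13) give

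$$h_{g'}(z)-h_{g'}(y)\le12\sqrt H+9\sqrt H/\Lambda\le13\sqrt H.$$

Thus (8) holds with $\delta=1$ and $R=13\sqrt H$ whenever $G\in A+te$. By (G4) and Lemma 6, there is an $(s,p)$-separating set with

$$p\ge\frac{\exp(-(t+a)^2/2)}{104\,\Lambda\sqrt H}.$$

*Step 5: the exponent.* We have $t+a\le(1+C/\Lambda)t_0+Ca$. Apply the inequality $(u+v)^2\le(1+\theta)u^2+(1+1/\theta)v^2$ with $\theta=\ln\Lambda/\Lambda$. Since $a^2=4\ln\Lambda$, it gives

$$\frac{(t+a)^2}2\le\Big(1+C\frac{\ln\Lambda}\Lambda\Big)\frac{s^2H}{2\Lambda}+C\Lambda.$$

By (9), $\exp(C\Lambda)\le H^C$. Substituting $\Lambda=\ln(1/s)-\frac12\ln\Lambda$ completes the proof. ■

It remains to combine the scales without losing a constant factor in $D$, since such a loss would change the exponent. The following lemma is proved in Appendix A.2.

**Lemma 10** *Let $(\mathcal X,\rho)$ be a metric space with at most $n$ points, and let $D\ge1$ and $0<\eta,p\le1$. Suppose that for every $\Delta>0$ there is a random set $B$ with the following property. For each pair with $\Delta\le\rho(x,y)<(1+\eta)\Delta$, with probability at least $p$ one point lies in $B$ and the other has distance at least $(1+2\eta)\Delta/D$ from $B$. Then (4) can be satisfied with at most*

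$$C(\eta p)^{-1}\ln n\,\ln(2nD/\eta)$$

*functions.*

**Proof of the upper bounds in Theorem 3.** Since $N(n,D)\le n$ and $\ln 3>1$, bounded values of $n$ are covered by enlarging $C$. We may also assume $D\le\ln n$. Indeed, $N(n,D)$ is non-increasing in $D$, and at $D=\ln n$ the powers of $n$ in both upper bounds are bounded.

Put $\eta=1/(40\ln n)$ and $s=(1+2\eta)s(D)$. We verify the hypothesis of Lemma 10 for $\rho=\arccos k$. Only $\Delta\le\pi/2$ matters. Let

$$V=\{v_x/c(\Delta):x\in\mathcal X\}.$$

The function $c$ is increasing and concave on $[0,\pi]$, with $c(0)=0$. Hence pairs with $\Delta\le\rho(x,y)<(1+\eta)\Delta$ become admissible in $V$. Likewise, points at an angle less than $(1+2\eta)\Delta/D$ have distance in $V$ at most

$$(1+2\eta)\frac{c(\Delta/D)}{c(\Delta)}\le(1+2\eta)\frac{c(\pi/(2D))}{c(\pi/2)}=s.$$

The inequality holds because $u\cot u$ decreases on $(0,\pi/2)$, which makes $\sin(u/D)/\sin u$ non-decreasing there. So any $(s,p)$-separating set of $V$ has the property required in Lemma 10, and $N(n,D)\le C(\ln n)^3/p$.

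For (i), we have $s(D)<1/\sqrt2$ and hence $s\le3/4$. Moreover,

$$\frac{s^2}{1-s^2}\le\frac{s(D)^2}{1-s(D)^2}+C\eta=\beta(D)+C\eta.$$

Since $n^{C\eta}$ is bounded, Proposition 7 gives the claim.

For (ii), concavity of $c$ gives $s\ge1/D\ge1/\ln n$, and $s\le s_0$ if $D_0$ is large. By (6) and $\eta\le1/D$,

$$\frac{s^2}{2\ln(1/s)}=\big(1+O(1/\ln D)\big)\gamma(D).$$

Proposition 9 gives the claim. ■

Moser's theorem leaves the t-norm free. Using this freedom, we obtain a version for uniform approximation of the kernel values.

**Corollary 11** *For $0\le\varepsilon<1/2$, let $N^*(n,\varepsilon)$ be the least $m$ such that every normalized kernel on at most $n$ points satisfies $|E-k|\le\varepsilon$ for some relation (1) with $m$ membership functions and some left-continuous t-norm. Define $D\ge1$ by $2\varepsilon=\cos(\pi/(2D))$. Then all bounds of Theorem 3 hold for $N^*(n,\varepsilon)$. In particular, $N^*(n,\varepsilon)\ge\lfloor n/2\rfloor$ for $\varepsilon<1/4$, whereas*

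$$N^*(n,\varepsilon)\le(\ln n)^Cn^{1/(2\varepsilon)-1}\qquad\text{for }\varepsilon>1/4.$$

**Proof.** The inequality $|E-k|\le\varepsilon$ implies (5) with $s=s(D)$, so Theorem 4 gives the lower bounds.

For the upper bounds, take functions $f_i$ with values in $[0,\pi/2]$ satisfying (4), and put

$$\varphi(r)=\tfrac12\big(\cos r+\cos\min\{Dr,\pi/2\}\big).$$

This is a decreasing bijection from $[0,\pi/2]$ onto $[0,1]$. Use its t-norm and $\mu_i=\varphi\circ f_i$. By (2), $E(x,y)=\varphi(r)$ with $r=\max_i|f_i(x)-f_i(y)|$.

By (4), $k(x,y)$ lies in the interval $[\cos\min\{Dr,\pi/2\},\cos r]$, whose midpoint is $\varphi(r)$. The length of this interval is non-decreasing up to $r=\pi/(2D)$, where it equals $2\varepsilon$, and non-increasing afterwards. ■

**Corollary 12** *Let $N_2(n,D)$ be the least $m$ such that every set of at most $n$ points in a Hilbert space embeds into $\ell_\infty^m$ with distortion at most $D$. Then Theorem 3(i) and (ii) hold for $N_2$, with the threshold $3/2$ replaced by $\sqrt2$ and with*

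$$\beta(D)=\frac1{D^2-1},\qquad\gamma(D)=\frac1{2D^2\ln D}.$$

**Proof.** Such an embedding is, after scaling, a solution of (4) for the Euclidean metric. The distance functions to the points give $N_2(n,D)\le n$. For the upper bounds, repeat the proof of Theorem 3 for all $\Delta>0$, with $c(r)=r$ and $s(D)=1/D$.

For the lower bounds, let $f_1,\dots,f_m$ satisfy (4) on the set $W$ of Theorem 4, where $s=1/D$. Put $\mu_i=(f_i-\min f_i)/2$ and use the Łukasiewicz t-norm, whose biimplication is $1-|a-b|$. Then $E(u,-u)\le1-s$, while $|u-v|<2s$ implies $E(u,v)>1-s$. So (5) holds and Theorem 4 applies. ■

## 5. Conclusion

Positive-semidefiniteness allows much smaller rule bases than transitivity alone. We have located the threshold for sublinear size at $D=3/2$, or at uniform error $1/4$, and determined the optimal exponent asymptotically as $D$ grows. Below the threshold, Moser's $n$ rules are optimal within a factor of about two for every left-continuous t-norm. The exact exponent at a fixed $D>3/2$ is not determined here.

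## Appendix A.

This appendix proves Proposition 7 and Lemma 10, and shows that the embeddings of Corollary 12 must be nonlinear for large $D$.

### A.1 Proof of Proposition 7

Let $h(z)=\langle G,z\rangle$ and $M=\sqrt{2\ln(4n)}\ge2$. For an admissible pair, put $e=(x-y)/|x-y|$ and write $G=\xi e+G^\perp$, where $\perp$ denotes the component orthogonal to $e$. By (G1), with probability at least $1/2$ and independently of $\xi$,

$$|\langle G^\perp,z-x\rangle|\le M|(z-x)^\perp|\qquad\text{for all }z\in V.$$

On this event, Cauchy–Schwarz gives $|\langle G,z-x\rangle|\le s\sqrt{\xi^2+M^2}$ whenever $|z-x|\le s$.

The function $\xi-s\sqrt{\xi^2+M^2}$ vanishes at $t=sM/\sqrt{1-s^2}\le3M/2$, and its derivative is at least $1/4$. Suppose that $t+1/M\le\xi\le t+2/M$. Then $\xi\le2M$, and for $|z-x|\le s$ we obtain

$$\frac1{4M}\le\xi|x-y|+\langle G,z-x\rangle=h(z)-h(y)\le7M.$$

The condition on $\xi$ has probability at least

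$$\frac{\exp(-(t+2/M)^2/2)}{M\sqrt{2\pi}}\ge\frac{n^{-s^2/(1-s^2)}}{CM}.$$

Lemma 6 completes the proof. ■

### A.2 Proof of Lemma 10

Contracting short distances so that distant scales do not interact is a standard device, see for example Bartal (1996). The version below keeps the Lipschitz constant at most one.

For $j\in\mathbb Z$, put $\Delta_j=(1+\eta)^j$ and $a_j=\eta\Delta_j/(nD)$. A pair has *scale* $j$ if $\Delta_j\le\rho(x,y)<\Delta_{j+1}$. Choose a positive integer $Q\le C\eta^{-1}\ln(2nD/\eta)$ such that $a_{j+Q}\ge2\Delta_j$ for all $j$.

Fix a residue class $J$ modulo $Q$. For $j\in J$, let $\ell_j(u,v)$ be the length of the interval

$$[0,\rho(u,v)]\cap[a_j,a_{j+Q}].$$

Then $\sum_{j\in J}\ell_j=\rho$.

For each of the finitely many $j\in J$ that occur as scales, draw the set $B_j$ belonging to $\Delta_j$. Let $g_j(u)$ be the shortest-path distance from $u$ to $B_j$ in the complete graph with edge lengths $\ell_j$. If $B_j$ is empty, put $g_j=0$. Since $|g_j(u)-g_j(v)|\le\ell_j(u,v)$, the sum $f=\sum_jg_j$ is $1$-Lipschitz.

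Consider a pair of scale $j\in J$, and put $r=(1+2\eta)\Delta_j/D$. With probability at least $p$, its points can be named so that $y\in B_j$ and $\rho(x,B_j)\ge r$. In that case $r\le\rho(x,y)\le a_{j+Q}$, and therefore

$$\ell_j(u,v)\ge\min\{\rho(u,v),r\}-a_j\qquad\text{for all }u,v.$$

The function $\min\{\rho,r\}$ is a metric, and a simple path has at most $n-1$ edges. Thus $g_j(x)\ge r-(n-1)a_j$, while $g_j(y)=0$.

For indices $i>j$ in $J$ we have $\ell_i(x,y)=0$. For indices $i<j$ in $J$, the lengths $\ell_i(x,y)$ sum to at most $a_j$. Consequently,

$$f(x)-f(y)\ge r-na_j=(1+\eta)\Delta_j/D\ge\rho(x,y)/D.$$

Take $\lceil2p^{-1}\ln n\rceil$ independent copies of $f$ for each of the $Q$ classes. A given pair violates the left inequality of (4) with probability at most $n^{-2}$. Hence some outcome satisfies (4) for all pairs. ■

### A.3 An Example Requiring Nonlinear Maps

Let $r=\lfloor D^2/2\rfloor+1$ and $d\ge2r$. Let $V$ consist of the vectors in $\{0,\pm1\}^d$ with at most $r$ nonzero entries, so that $n=|V|\le(2d+1)^r$. Suppose that linear functionals $f_i=\langle a_i,\cdot\rangle$, $1\le i\le m$, satisfy (4) for the Euclidean metric on $V$.

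Each $a_i$ has fewer than $2r$ entries of absolute value at least $1/D$. Otherwise, the vector of signs of $2r$ such entries would be a difference of two points of $V$. This would give $2r/D\le\sqrt{2r}$, contrary to $2r>D^2$.

Applying (4) to the origin and each standard basis vector shows that every position carries such an entry in some $a_i$. Therefore

$$m\ge\frac d{2r}\ge\frac{n^{1/r}-1}{4r}.$$

Linear embeddings thus require an exponent of at least $2/(D^2+2)$. This exceeds the optimum in Corollary 12 by a factor of order $\ln D$.
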